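# Closing the Gap in Approximate Dec-POMDP Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Koops, Junges and Jansen bound the value of a Dec-POMDP from below with sliding-window policies, and from above by revealing the state every $r$ stages. We ask whether such bounds meet on long horizons, and how large $r$ must be. From the best initial state, the upper bound per stage converges to the optimal average reward $\rho$. We prove three results about this limit.

1. For a mixing plant under any finite-state safety monitor, sliding windows approach $\rho$ for any number of agents, provided the sensors are noisy. With noise-free sensors, two agents can stay a constant below $\rho$ for all window sizes, and $\rho$ can be uncomputable.
2. If the agents' joint knowledge takes at most $N$ forms, it suffices that $r$ is a tower of exponentials of height $N-2$. For $n$ hierarchically informed agents, the worst-case *height* is $n$-fold exponential in $\Theta(|S|)$.
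3. Approximating $\rho$ in hierarchical Dec-POMDPs is complete for doubly iterated tower time. It is thus decidable, but not in TOWER.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), a team of agents controls a stochastic system from private observations. Finite-horizon planning is NEXP-complete [Bernstein et al., 2002], so solvers for long horizons return a policy together with an upper bound. This paper studies whether the gap between the two can be closed.

**Two bounds.** Koops et al. [2024] search among policies that use only the last $k$ observations. Their *terminal reward heuristic* reveals the state every $r$ stages, which splits the problem into Dec-POMDPs of horizon $r$. On BoxPushing the bounds are within 1% of each other, while on Grid they remain far apart. It is natural to ask what happens as $k$ and $r$ grow. The difficulty is that revelations repair losses of information, including losses the agents could never repair themselves.

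**Technical ingredient 1: Forgetting by pretending.** With noisy sensors, every observation is always possible. An agent can therefore pretend to see anything without violating a safety constraint. We use this to steer all agents, without communication, to a point where they can safely forget their histories.

**Technical ingredient 2: Rewinding an optimal policy.** An optimal policy for a long horizon must perform well after *every* short history. When the joint knowledge repeats, each agent can replace its history by an earlier one. This turns the upper bound into a finite-state controller.

**Technical ingredient 3: Ladders and timers.** We arrange forms of knowledge into a ladder, in which each level reduces a recovery time $T$ to about $\log T$. With nested timers, $n$ agents simulate a ladder whose number of levels is already a tower of height $n$.

**Contributions.** We identify the limit of the heuristic (Theorem 1) and show that sensor noise can decide whether sliding windows reach it (Theorems 2 and 3). We then bound the required period from above and below (Theorems 4 and 5). Finally, we determine the complexity of approximating the limit under hierarchical information (Theorem 6).

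### Related Work

Rossi and Shell [2022] study one agent with periodic state observations and discounted rewards. They show that a shorter period need not give a higher value. Guarantees for finite windows typically assume filter stability [Kara and Yüksel, 2022; Jordan and Kamgarpour, 2026]. Our monitors need not forget their initial state.

The long-run value of a POMDP cannot be approximated in general [Madani et al., 2003]. For revealing POMDPs, approximation is EXPTIME-complete [Asadi et al., 2026]. For one agent, finite memory is near-optimal when the value is constant [Yu and Bertsekas, 2008], and in fact always [Chatterjee et al., 2022]. Both proofs restart a policy in blocks, an idea we reuse. With subadditivity, the latter result already makes $\rho$ computable for one agent, without an explicit rate.

Knowledge up to homomorphic equivalence is due to Berwanger et al. [2011], who treat qualitative objectives. Peralez et al. [2024] solve hierarchical Dec-POMDPs over finite horizons.

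Our reductions use several known devices: the tiling test of Bernstein et al. [2002], nested counters as in Peterson and Reif [1979] and Pnueli and Rosner [1990], the conversion of weighted to probabilistic automata [Turakainen, 1969], and bias amplification as in Gimbert and Oualhadj [2010].

## 2 Problem Statement

A Dec-POMDP has $n$ agents, a finite state set $S$, and finite sets of local actions and observations. It has transition probabilities $T(s'\mid s,\mathbf a)$, observation probabilities $O(\mathbf o\mid \mathbf a,s')$ and rewards $R(s,\mathbf a)\in[0,1]$. Let $0<p\le 1/2$ be a lower bound on all positive products $T\cdot O$. In algorithmic statements, all data are rational.

A policy maps each agent's observation histories to its actions. We write $V_\pi(b,h)$ for its expected reward over $h$ stages from belief $b$, and $V(b,h)$ for the optimum. The *gain* of $\pi$ is $\liminf_h V_\pi(b,h)/h$. A *sliding $k$-window policy* depends only on the stage and the last $k$ local observations.

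Let $U_r(b,h)$ be the optimal value when all agents learn the state and joint history at stages $r,2r,\dots$. This is the terminal reward heuristic with every block solved exactly. Put
$$u_r(b)=\lim_{h\to\infty}U_r(b,h)/h .$$
After the first block the problem is a finite MDP whose actions are horizon-$r$ policies, so this limit exists and is computable. Koops et al. also use a variant that reveals the state one stage late. It lies between $V$ and $U_r$, and our bounds on the period cover it as well.

> **Problem statement:** Given a Dec-POMDP and $\gamma>0$, is there a policy with bounded memory whose gain is within $\gamma$ of some $u_r$? If so, how large must $r$ be?

We write $\exp^{(j)}$ for the $j$-fold iterate of $x\mapsto2^x$, and $\operatorname{tow}(j)=\exp^{(j)}(1)$.

## 3 The Limit of the Heuristic

Let $W_h=\max_sV(s,h)$. Given the state and joint history at some stage, the agents' remaining behavior is again a policy. Hence any $h$ consecutive stages have conditional expected reward at most $W_h$. So $W$ is subadditive, and
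$$\rho=\lim_h W_h/h=\inf_h W_h/h$$
exists. Likewise,
$$V(b,h)\le U_r(b,h)\le\lceil h/r\rceil W_r. \tag{1}$$

A *world* at stage $t$ is a state and a joint history that together have positive probability. The choice of horizon in the next lemma is the device behind Pliss's lemma.

**Lemma 1.** *Let $g\ge0$, $\varepsilon>0$ and $W_r\ge(g+\varepsilon)r$. There are $H\ge\varepsilon r$, an initial state and a policy with the following property. For all $t\le L\le H$ and every world at stage $t$, the conditional expected reward in stages $t,\dots,L-1$ is at least $gL-tp^{-t}$.*

*Proof.* Let $H$ maximize $W_h-gh$ over $0\le h\le r$. Then $H\ge W_H-gH\ge\varepsilon r$, and $W_H-W_{H-L}\ge gL$ for $L\le H$. Take a state and a policy attaining $W_H$.

Let $v(\omega)$ be the expected reward in stages $t,\dots,H-1$ given the world $\omega$. The variable $W_H-v(\omega)$ is nonnegative and has mean at most $t$. Each world has probability at least $p^t$, so $v(\omega)\ge W_H-tp^{-t}$. Stages $L,\dots,H-1$ contribute at most $W_{H-L}$ to this. ∎

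Call $b$ a *best start* if $V(b,h)/h\to\rho$.

**Theorem 1.** *Some state $s^*$ and policy $\pi^*$ satisfy $V_{\pi^*}(s^*,h)\ge\rho h$ for all $h$. For every best start $b$, including $s^*$, we have $\rho\le u_r(b)\le W_r/r$, and so $u_r(b)\to\rho$.*

*Proof.* The first claim is trivial if $\rho=0$. Otherwise, apply Lemma 1 with $g=\rho-\varepsilon$, $r\ge\varepsilon^{-2}$ and $t=0$. Let $\varepsilon\to0$ along a sequence on which the state is constant and the policies converge pointwise. The second claim follows from (1). ∎

If the long-run value does not depend on the initial belief, every belief is a best start. Some restriction on $b$ is necessary. If a blind agent is paid for guessing a fixed, uniformly random bit, its value is $1/2$ per stage, but $u_r=1$ for all $r$.

## 4 Sliding Windows and Sensor Noise

**Definition 1.** A Dec-POMDP is *monitored* if $S=Z\times Q$ and the following hold.

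- The *plant* state $z$ has transition probabilities $T(z'\mid z,\mathbf a)$, all positive.
- The observations have probabilities $O(\mathbf o\mid\mathbf a,z')$.
- The *monitor* state is updated by a function $q'=\delta(q,z,\mathbf a)$ with an absorbing state *fail*.
- The reward is $R(z,\mathbf a)$ if $q\neq\textit{fail}$, and $0$ otherwise.

The sensors are *noisy* if every $O(\mathbf o\mid\mathbf a,z')$ is positive.

The monitor can express any regular safety requirement. Its state may depend on all past actions of all agents, so in general no agent knows it.

**Theorem 2.** *In a monitored Dec-POMDP with noisy sensors, for every $\gamma>0$ some sliding-window policy, periodic in the stage, has gain at least $\rho-\gamma$ from some state.*

So the two bounds meet, for any number of agents and any positive amount of noise. The gain of a periodic window policy is computable. Hence $\rho$ can be computed to any precision by improving both bounds until they are close. Without noise this fails.

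**Theorem 3.** *There is a two-agent monitored Dec-POMDP with rational data, a deterministic observation function and a best start $s_0$ for which:*

1. *$\rho$ is not a computable real;*
2. *no computable function $r(\gamma)$ ensures $u_{r(\gamma)}(s_0)\le\rho+\gamma$;*
3. *for some $\gamma>0$, every sliding-window policy has gain at most $\rho-\gamma$, whatever its window size and initial state.*

Both theorems are proved in App. A.

## 5 How Large Must the Period Be?

We now allow arbitrary dynamics and restrict the information instead.

**Definition 2.** A *knowledge structure* is a finite nonempty set $K$ of worlds $(s,\theta_1,\dots,\theta_n)$, where $\theta_i$ is the *type* of agent $i$. Two worlds are adjacent if some agent has the same type in both. This defines connected components.

A *homomorphism* $K\to K'$ consists of maps $f_i$ on types such that $(s,f_1(\theta_1),\dots,f_n(\theta_n))\in K'$ for every world of $K$. Two structures are *equivalent* if there are homomorphisms in both directions.

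For a given initial state and policy, the worlds at stage $t$ form a structure $K_t$ whose types are local histories. The *knowledge classes* of a Dec-POMDP are the equivalence classes of the components of all these structures.

A Dec-POMDP is *hierarchical* if, for each $i<n$, the observation of agent $i+1$ is a fixed function of that of agent $i$.

**Lemma 2.** *A hierarchical Dec-POMDP has at most $\exp^{(n)}(|S|)$ knowledge classes.*

**Theorem 4.** *Suppose there are at most $N$ knowledge classes, where $N\ge3$. Let $\gamma>0$ and*
$$r\ge\exp^{(N-2)}\!\big(12/(p^2\gamma)\big).$$
*Then there are finite-state controllers for the agents with gain at least $W_r/r-\gamma$ from some state. In particular, $u_r(b)\le W_r/r\le\rho+\gamma$ for all $b$.*

Conversely, any collection of inequivalent structures can be made to cost one exponential each.

**Theorem 5.** *Take $d\ge2$ pairwise inequivalent connected structures over a state set $X$. There is a Dec-POMDP with $2|X|+2$ states and a state $s_0$ such that $\rho=0$ and*
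$$u_r(s_0)\ge\frac1{8y}\qquad\text{for all }y\ge1\text{ and }r\le\exp^{(d-1)}(y).$$
*For all $n$ and $|X|\ge10$, the structures can be chosen so that this Dec-POMDP is hierarchical and $d-1\ge\exp^{(n)}(|X|/2)$.*

For $n$ hierarchical agents, the worst-case period is therefore a tower of height $\exp^{(n)}(\Theta(|S|))$. The lower bound already applies to any accuracy below $1/8$. The proofs are in App. B.

## 6 The Complexity of the Limit

A different heuristic cannot avoid this growth. The class TOWER consists of the problems solvable in time $\operatorname{tow}(e(m))$, where $m$ is the input size and $e$ is elementary [Schmitz, 2016]. Let $\mathrm{TOWER}^{(2)}$ be the corresponding class for time $\operatorname{tow}(\operatorname{tow}(e(m)))$. By the time hierarchy theorem, it is strictly larger.

**Theorem 6.** *For hierarchical Dec-POMDPs, with the number of agents part of the input, $\rho$ can be approximated to any given accuracy in $\mathrm{TOWER}^{(2)}$ time. Distinguishing $\rho\le1/2$ from $\rho\ge17/32$ is $\mathrm{TOWER}^{(2)}$-complete under elementary reductions.*

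For the upper bound, Lemma 2 gives $N\le\operatorname{tow}(n+|S|)$. We take $r$ from Theorem 4 and compute $W_r$ by enumeration, in time elementary in $r$ and the input size. Hardness is proved in App. C.

## 7 Conclusion

From a best start, periodic state revelation is exact in the limit. Policies with bounded memory match it when there are finitely many knowledge classes, and sliding windows match it in monitored models with noisy sensors. In general, the gap can persist for all window sizes.

These are worst-case results, and they do not predict the gap on the standard benchmarks. Theorem 2 gives no explicit rate. We also leave open whether it extends to all Dec-POMDPs with noisy sensors.

# Appendix

- Appendix A: monitored Dec-POMDPs (Sec. 4).
- Appendix B: bounds on the period (Sec. 5).
- Appendix C: the hardness reduction (Sec. 6).

## A Sliding Windows and Sensor Noise

### Proof of Theorem 2

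Assume $\gamma<\rho$, and run the policy $\pi^*$ of Theorem 1 from $s^*$. The monitor never fails, because failing with probability $\alpha>0$ would bound the gain by $(1-\alpha)\rho$. Let $\theta^t$ be the joint history at stage $t$.

For a bounded sequence of random variables $Y_t$, let $\langle Y_t\rangle$ be the limit of $\frac1h\sum_{t=1}^h\mathbb E Y_t$ along a fixed free ultrafilter. This average is linear, monotone and shift-invariant. The *frequency* of a sequence of events is the average of their indicators. Fix $0<\eta\le\gamma/2$ with
$$2^{|Q|}\big(\eta+4\eta/(p\gamma)\big)<1. \tag{2}$$

**Safe sets.** The *$D$-plan* of a local history is the continuation of $\pi^*$ from that history for $D$ stages. Each agent has finitely many $D$-plans.

Let $\mathrm{Safe}_D(\theta)$ be the set of monitor states from which the continuation from $\theta$ avoids *fail* for $D$ transitions, for all sequences of plant states and observations. It depends only on the agents' $D$-plans, and it shrinks as $D$ grows. For $t\ge1$, the set $\mathrm{Safe}_D(\theta^t)$ contains the actual monitor state, since all those sequences have positive probability.

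The numbers $\langle|\mathrm{Safe}_D(\theta^t)|\rangle$ are nonincreasing in $D$, so they converge. Fix $D$ such that, for every $D'\ge D$, the event $\mathrm{Safe}_{D'}(\theta^t)\ne\mathrm{Safe}_D(\theta^t)$ has frequency at most $\eta$. Put $X_t=\mathrm{Safe}_D(\theta^t)$.

**Reachable plans.** Let $\mathrm{Reach}_\ell(\theta_i)$ be the set of $D$-plans of all extensions of $\theta_i$ by $\ell$ observations. For $L\ge\ell$,
$$\mathrm{Reach}_L(\theta_i^t)\supseteq\mathrm{Reach}_\ell(\theta_i^{t+L-\ell}). \tag{3}$$
So $a_\ell=\langle\sum_i|\mathrm{Reach}_\ell(\theta_i^t)|\rangle$ is nondecreasing and bounded. Fix $\ell$ with $a_L-a_\ell\le\eta$ for all $L\ge\ell$. Then fix $L>\ell/\eta$ with $W_L\le(\rho+\eta)L$.

Let $E_t$ be the event that (3) is strict for some agent. It has frequency at most $\eta$.

**Good stages.** Run the continuation from $\theta^t$ starting in plant state $z$. Let $v(\theta^t,z)$ be the expected sum of the plant rewards over $L$ stages, and let $e(\theta^t,z)$ be the probability of $E_t$. Neither depends on the monitor. We have $v\le W_L$, because the continuation never fails from the actual monitor state. Hence
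$$\mathrm{loss}(\theta^t,z)=\frac{W_L-v(\theta^t,z)}L+e(\theta^t,z)\ge0 .$$
Since $\langle v(\theta^t,z^t)\rangle\ge\rho L$, we get $\langle\mathrm{loss}(\theta^t,z^t)\rangle\le2\eta$. Given $\theta^t$, every plant state has probability at least $p$. Therefore $\langle\max_z\mathrm{loss}(\theta^t,z)\rangle\le2\eta/p$.

Call stage $t$ *good* if $\mathrm{Safe}_{L+D}(\theta^t)=X_t$ and $\max_z\mathrm{loss}(\theta^t,z)\le\gamma/2$. By Markov's inequality and (2), there are a run and a stage $t\ge1$ such that $t+jL$ is good for all $0\le j<2^{|Q|}$. Fix this run.

**Claim 1.** *For each good stage $u$ of this run, there is an $L$-stage policy with the following property. From every state in $Z\times X_u$, it surely ends in $Z\times X_{u+L}$ and has expected reward at least $(\rho-\gamma)L$.*

*Proof.* Agent $i$ follows $\pi^*$ on a virtual history, initially $\theta_i^u$. Its *target* is the $D$-plan of $\theta_i^{u+L}$ on the fixed run. It appends its true observation if the target remains reachable in the remaining number of steps. Otherwise it appends an observation for which the target remains reachable.

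After $L$ steps, each virtual history has its target as $D$-plan. The monitor started in $X_u=\mathrm{Safe}_{L+D}(\theta^u)$, so it is now in $\mathrm{Safe}_D$ of the virtual joint history. That set equals $X_{u+L}$. In particular, the monitor has not failed.

Couple this policy with the unmodified continuation until some agent first changes an observation. Outside $E_u$, none of the first $L-\ell$ observations is changed. So the expected reward is at least
$$v-eL-\ell\ \ge\ W_L-\gamma L/2-\eta L\ \ge\ (\rho-\gamma)L.\qquad∎$$

Two of the sets $X_{t+jL}$, for $0\le j\le2^{|Q|}$, coincide. Start with the monitor in this set, and cycle through the policies of Claim 1 for the stages between its two occurrences. The gain is at least $\rho-\gamma$. Each action depends only on the stage and on observations from the current block, so this is a periodic sliding $L$-window policy. ∎

### Proof of Theorem 3

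We use the standard encoding of a Turing machine by tiles [Börger et al., 1997]. It gives a finite tile set $\Gamma$, horizontal and vertical compatibility relations, and tiles $\alpha_0,\alpha_1,\alpha_2$ for which the following set is undecidable:
$$I=\{\ell\ge1:\ \mathbb N^2\text{ has a tiling with bottom row }\alpha_0\alpha_1^\ell\alpha_2\alpha_2\cdots\}.$$
For $\ell\notin I$, König's lemma gives $m_\ell>\ell$ such that $\{0,\dots,m_\ell\}^2$ has no such tiling.

**The model.** In each stage, the plant independently draws a coin with heads probability $3/4$ and two fair bits per agent. Each agent sees the coin and its own bits. An action consists of *yes* or *no*, and a tile. The reward is $1$ if agent 1 says *yes*, and $0$ otherwise.

Play is divided into episodes, each consisting of:

1. signal stages up to and including the first heads, whose number we call $\ell$;
2. one claim stage;
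3. further signal stages up to and including the next heads;
4. one answer stage.

Each agent receives two bit streams in the signal stages of an episode. Its *position* $(x_i,y_i)$ consists of the numbers of leading ones in these streams.

The monitor fails if the agents disagree in a claim stage, or if anyone says *yes* in another stage. If both claimed *yes*, it also fails unless the tiles in the answer stage pass these tests:

- Equal positions have equal tiles.
- If agent 2 is directly right of or above agent 1, the tiles are compatible.
- If $y_1=0$, agent 1's tile agrees with the prescribed bottom row.

A finite monitor suffices. It stores the phase, the claim, and which streams are still all ones. It also stores $x_2-x_1$ and $y_2-y_1$ truncated to $[-2,2]$, whether $y_1=0$, and whether $x_1$ is zero, at most $\ell$, or larger. The state $s_0$ is an answer stage following the claim *no*.

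**The value.** Episodes have mean length $14/3$. Let $\zeta=\Pr(\ell\in I)=3\sum_{\ell\in I}4^{-\ell}$. Saying *yes* exactly for $\ell\in I$, and answering from a fixed tiling for $\ell$, has gain $3\zeta/14$ from $s_0$.

For the converse, fix $M$ and condition on the joint history before an episode. Call the episode *risky* if, for some $\ell\le M$ outside $I$, some agent claims *yes* on some values of its bits.

The agents' bits are independent. So for this $\ell$, either they disagree on some pair of inputs, or both always claim *yes*. In the second case, consider their answers on the streams $1^x0^{m_\ell-x}$ and $1^y0^{m_\ell-y}$. If all tests passed, these answers would tile $\{0,\dots,m_\ell\}^2$.

Thus a risky episode fails with probability at least some $c_M>0$. In expectation, at most $1/c_M$ risky episodes begin before failure. Any other episode earns at most $\zeta+4^{-M}$ in expectation in its claim stage. An initial partial episode and a *yes* outside a claim stage add $O(1)$. By the renewal theorem, $\rho\le3(\zeta+4^{-M})/14$ for all $M$. So $\rho=3\zeta/14$, and $s_0$ is a best start.

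**Consequences.** The base-4 digits of $\zeta/3$ are all $0$ or $1$, so approximations of $\rho$ would decide $I$. This proves item 1. Item 2 follows because $u_r(s_0)\ge\rho$ is computable from $r$.

For item 3, choosing a $k$-window policy is a one-agent problem without observations. Its states include the agents' windows, and its actions are joint decision rules. Let $\lambda_k$ be the value of $\rho$ for that problem. Then $\lambda_k\le\rho$, and $\lambda_k$ bounds the gain of every $k$-window policy.

By Lemma 2 and Theorem 4, $\lambda_k$ is computable from $k$. If $\sup_k\lambda_k=\rho$, we could approximate $\rho$ from below, and also from above by $W_r/r$. This contradicts item 1. ∎

## B Bounds on the Period

### Proof of Lemma 2

The type $\theta_i$ determines $\theta_{i+1}$. So the types in a component form a tree whose root is the unique type of agent $n$.

Label each type of agent 1 by the set of states occurring with it. Label each type of agent $i+1$ by the set of labels of its children. At most $\exp^{(n)}(|S|)$ root labels are possible.

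If two components have the same root label, map one to the other from the root down, sending each child to a child with the same label. This is a homomorphism, and the same construction works in the other direction. ∎

### Proof of Theorem 4

Put $\varepsilon=\gamma/2$ and $g=W_r/r-\varepsilon$. We may assume $g>\varepsilon$, as the claim is otherwise trivial. Define
$$t_0=0,\qquad t_1=1,\qquad t_{j+1}=\lceil t_jp^{-t_j}/\varepsilon\rceil\quad(j\ge1).$$

**Claim 2.** *$t_N\le\varepsilon r$.*

*Proof.* Let $c=2+\log_2(1/p)\le3/(2p)$ and $x_j=2ct_j$. For $j\ge2$ we have $t_j\ge1/\varepsilon$, so
$$t_{j+1}\le(t_j^2+1)p^{-t_j}\le2^{ct_j}\qquad\text{and}\qquad x_{j+1}\le2^{x_j}.$$
Also $x_2\le4c/(p\varepsilon)\le12/(p^2\gamma)$. Hence
$$t_N/\varepsilon\le t_N^2\le2^{x_{N-1}}\le\exp^{(N-2)}(x_2)\le r.\qquad∎$$

Take the initial state and the policy $\pi$ of Lemma 1. Let $A_j$ be the set of classes of components of $K_{t_0},\dots,K_{t_j}$. Since $|A_0|=1$ and $|A_N|\le N$, there is $j<N$ with $A_{j+1}=A_j$. Put $L=t_{j+1}$, so that $L\le H$ by Claim 2. For every component $C$ of $K_L$, fix a homomorphism $f^C$ from $C$ to one of $K_{t_0},\dots,K_{t_j}$.

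Each agent follows $\pi$ on a virtual history, to which it appends its observations. When this history reaches length $L$, it determines a component $C$ of $K_L$. Agent $i$ then replaces the history by its image under $f_i^C$. This is a finite-state controller.

By induction, the true state and the virtual histories always form a world of some $K_t$. Ordinary transitions clearly preserve this. At a replacement, all agents identify the same component because their types share a world, and $f^C$ maps worlds to worlds.

A segment between replacements lasts at most $L$ stages. By Lemma 1, its conditional expected reward is at least
$$gL-t_jp^{-t_j}\ge(g-\varepsilon)L.$$
The first $\lfloor h/L\rfloor$ segments surely end within $h$ stages, and rewards are nonnegative. So the gain is at least $g-\varepsilon=W_r/r-\gamma$. No gain exceeds $\rho$, which with (1) gives the last statement. ∎

### Proof of Theorem 5

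Homomorphisms partially order the equivalence classes. Number the structures $G_1,\dots,G_d$ so that $G_i\to G_j$ implies $j\le i$.

**The ladder.** The states are *ready*, *dead*, and *busy* states carrying an element $x\in X$. To *enter level $j$*, draw $(x,\theta)$ uniformly from $G_j$, become busy with $x$, and show $(j,\theta_i)$ to agent $i$. The state *dead* is absorbing and counts as level 0.

Each agent plays *wait* or $\mathit{go}(j,\theta_i')$, where $\theta_i'$ is one of its types in $G_j$.

- If all wait, a busy state becomes ready with probability $1/2$. Nothing else changes and nothing is observed.
- If all go with the same $j$ from *ready*, the go *succeeds* and they enter level $\min(j+1,d)$.
- If all go with the same $j\ge2$ from a busy state with $(x,\theta')\in G_j$, they enter level $j-1$.
- Every other case leads to *dead*.

The only reward is $1$ for a successful go with $j=d$. Busy states also record whether the last go succeeded, so that observation probabilities depend only on the action and the new state. This gives $2|X|+2$ states. Let $s_0=\textit{ready}$.

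**Claim 3.** *$\rho=0$.*

*Proof.* A *round* lasts from entering a level $i\ge1$ until the next go. Condition on the joint history before the round. Each new type then determines a *plan*: a number of waits, followed by a go with some index. Let $t$ be the least number of waits in any plan. If $t=\infty$, no further reward is earned.

Otherwise, put $\mu=\max_j|G_j|$. We show that with probability at least $2^{-t}/\mu$, the level strictly decreases in stage $t+1$ of the round. Fix a plan $(t,j)$ that occurs.

- Suppose some type has a different plan. By connectedness, some world contains both the plan $(t,j)$ and a different one. That world leads to *dead*.
- Suppose all types have this plan and $j\le i$. Then the level decreases whenever the state is still busy.
- Suppose all types have this plan and $j>i$. The named types do not define a homomorphism $G_i\to G_j$, so some world leads to *dead* if it is still busy.

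Fix $\varepsilon>0$. Define $\phi_d=0$ and $\phi_{i-1}=\mu(1+\phi_i)2^{(1+\phi_i)/\varepsilon}$, so that $\phi$ decreases with the level. Count a round if its stage $t+1$ lies within horizon $h$. Let $i'$ be the level when the round or the horizon ends. For a counted round,
$$1-\mathbb E[\phi_{i'}-\phi_i]\le1+\phi_i-2^{-t}\phi_{i-1}/\mu\le\varepsilon t.$$
The last inequality is immediate if $t\ge(1+\phi_i)/\varepsilon$. Otherwise the middle expression is nonpositive.

Summing over rounds, the expected number of counted rounds is at most $\varepsilon h+\phi_0$. At most one reward precedes the first round. So $W_h\le1+\varepsilon h+\phi_0$, and $\varepsilon$ was arbitrary. ∎

**Claim 4.** *Let $y\ge1$. Suppose a go after $t$ waits fails with probability $2^{-t}$, and returning to the same level after a failure takes expected time at most $8\cdot2^y$. Then a success can be obtained in expected time at most $8y$.*

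*Proof.* Use $t=\lceil y\rceil+3$ in every attempt. The expected time is at most
$$\frac{t+1+2^{-t}\cdot8\cdot2^y}{1-2^{-t}}\le\frac{16}{15}(y+6)\le8y.\qquad∎$$

Now reveal the state every $r$ stages. From $s_0$, the agents enter level $d$. Afterwards they always go with their true level and types.

On level 1, they wait until *ready* is revealed, wait once more, and go. This takes expected time at most $r+3\le8\exp^{(d-1)}(y)$. It also works if revelations arrive one stage late.

Applying Claim 4 on levels $2,\dots,d$, the conditional expected time between rewards is at most $8y$. By Wald's inequality, $h$ stages contain at least $h/(8y)-1$ rewards in expectation. So $u_r(s_0)\ge1/(8y)$.

**Hierarchical structures.** Put $X_0=X$, and let $X_{i+1}$ consist of the subsets of $X_i$ of size $\lceil|X_i|/2\rceil$. For $Y\in X_n$, let $G_Y$ have one world for each chain
$$x\in Y_1\in Y_2\in\dots\in Y_n=Y.$$
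Its state is $x$, and agent $i$ has type $(Y_i,\dots,Y_n)$. These structures are connected, and the resulting ladder is hierarchical.

A homomorphism between two of them preserves $x$. If it preserves $Y_{i-1}$ in every world, then the image $Y_i'$ contains every element of $Y_i$, because $Y_i'$ depends only on agent $i$'s type. The sizes are equal, so $Y_i'=Y_i$. By induction it preserves $Y$, and the structures are pairwise inequivalent.

Finally, $\binom a{\lceil a/2\rceil}\ge2^a/(a+1)\ge2\cdot2^{a/2}$ for $a\ge10$. Hence $d=|X_n|\ge2\exp^{(n)}(|X|/2)$. ∎

## C Hardness

Fix a deterministic machine that runs in time $\operatorname{tow}(\operatorname{tow}(e(m)))$, and an input of length $m$.

### A probabilistic automaton

The textbook reduction [Sipser, 2013, Sec. 5.2] produces an instance of Post's correspondence problem that is solvable exactly if the machine accepts. In that case, it has a solution of length polynomial in $m$ and the running time. Encode its strings with the digits 1 and 2.

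For a word $w$ of pair indices, let $x,y$ be the base-3 values of the two concatenations. Let $z=1$ if $w$ is nonempty and $z=0$ otherwise. Then $\psi(w)=z-(x-y)^2$ equals $1$ on solutions and is nonpositive elsewhere.

Appending a letter $a$ multiplies the row vector $(1,z,x,y,x^2,xy,y^2)$ by an integer matrix $M_a$. The function $\psi$ is linear in this vector, with coefficients $\psi_i$. Let the integer $B\ge2$ bound all $|\psi_i|$ and all absolute row sums.

The automaton has states $(i,\sigma)$ with $\sigma=\pm1$, and a sink. It starts in $(1,+1)$. On letter $a$, it moves to $(j,\sigma\operatorname{sgn}M_a(i,j))$ with probability $|M_a(i,j)|/B$, and otherwise to the sink. It accepts with probability $(1+\sigma\psi_i/B)/2$, or $1/2$ in the sink. Thus
$$\operatorname{acc}(w)=\frac12+\frac{\psi(w)}{2B^{|w|+1}}. \tag{4}$$

### Timers

There are timers $0,\dots,n-1$. In each stage, $J\in\{0,\dots,n\}$ is drawn uniformly and all timers $j<J$ restart. Before acting, agent $j$ sees $\max(J,j)$ and a public signal described below. This is hierarchical. Agent $n$, the *leader*, learns nothing about $J$.

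Timer 0 rings $\Lambda_0=2$ stages after its latest start. For $1\le j<n$, agent $j$ operates timer $j$ by printing triples of bits $y=(\mathit{first},\mathit{bit},\mathit{carry})$. Define $f(\bot,\cdot)=(1,0,0)$, and for $y^-\ne\bot$,
$$f(y^-,\bot)=(0,0,0),\qquad f\big(y^-,(a,b,\cdot)\big)=(a,\ b\oplus c,\ b\wedge c),\quad\text{where }c=a\vee\mathit{carry}(y^-).$$

The recurrence $y_t=f(y_{t-1},y_{t-\Lambda})$, with $y_t=\bot$ for $t<0$, prints a $\Lambda$-bit binary counter. The first time that $\mathit{first}(y_t)=\mathit{carry}(y_{t-1})=1$ is $t=\Lambda(2^\Lambda+1)$. Timer $j$ rings when this pattern first occurs after its start. Its intended duration is
$$\Lambda_j=\Lambda_{j-1}(2^{\Lambda_{j-1}}+1)\ge\operatorname{tow}(j+1).$$

Let $u$ and $v\ge u$ be the latest starts of timers $j$ and $j-1$. Let $y^-$ be agent $j$'s previous symbol, or $\bot$ in stage $u$. Up to and including the ring of timer $j$, an *alarm* is raised in stage $t$ if:

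- timer $j-1$ rings and $y_t\ne f(y^-,y_v)$; or
- $v=u$, timer $j-1$ has not rung in stages $u,\dots,t$, and $y_t\ne f(y^-,\bot)$.

These checks use constant memory per timer. Agents who follow the recurrence never raise an alarm. In the model below, the timers affect the public signal only through alarms.

**Claim 5.** *Suppose a policy raises alarms with probability zero. If timer $j$ starts in stage $u\ge1$ and not in stages $u+1,\dots,t$, then it rings in stage $t$ exactly if $t=u+\Lambda_j$.*

*Proof.* We use induction on $j$, the case $j=0$ being the definition. Consider a stage $t'\in[u,t]$ no later than the ring of timer $j$. Replace the values of $J$ in stages $u+1,\dots,t'$ by any values at most $j$. The new run has positive probability, and agents $j,\dots,n$ see and do the same as before.

Choose these values so that timer $j-1$ last starts in stage $\max(u,t'-\Lambda_{j-1})$. By induction, one of the two checks enforces the recurrence with $\Lambda=\Lambda_{j-1}$ in stage $t'$. So agent $j$ prints the counter. ∎

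### The model

Put $d=\Lambda_{n-1}\ge\operatorname{tow}(n)$ and $F=d+1$. A *reset* draws a hidden uniform sign $\xi\in\{+,-\}$, initializes the automaton and begins the test phase. Alarms cause a reset, as do leader actions that do not belong to the current phase. Resets are announced publicly.

**Test phase.** Every stage has reward $1/2$. The leader can feed a letter to the hidden automaton, *check*, or *leave*.

A check *matches* if the automaton accepts and $\xi=+$, or if it rejects and $\xi=-$. A match is announced and reinitializes the automaton, keeping $\xi$. A mismatch causes a reset. Leaving begins the ladder phase with a hidden bit set to *busy*.

**Ladder phase.** In each stage, the leader may *tick* and may make a *move*. Doing both causes a reset. Each move has a public outcome $\Delta$.

- The move *wait* has $\Delta=0$, and turns busy into ready with probability $1/2$.
- The move *go* from ready has an outcome $\Delta\in\{0,1\}$ chosen by the leader. From busy it fails, with $\Delta=-1$. After any go, the bit is busy.

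A *frame* runs from one tick to just before the next. It *pays* if the preceding frame of the same phase contained a go. Stages of a paying frame have reward $1$ if $\xi=+$ and $0$ if $\xi=-$. All other stages have reward $1/2$.

A start of timer $n-1$ in a ladder stage $u$ opens an *audit*, which is dropped at the next such start or at a reset. The audit raises an alarm if either of the following is violated:

1. There is exactly one tick from stage $u$ up to and including the ring.
2. If stage $u$ has a move with outcome $\Delta$, the next move comes exactly $1+\Delta$ stages after the ring.

Storing the current signals in the state gives a Dec-POMDP that can be written down in time elementary in $n$ and $m$.

**Claim 6.** *If the machine rejects, then $\rho\le1/2$.*

*Proof.* By Lemma 2 and Theorem 4, it suffices to bound the gain of finite-state controllers. These induce a finite Markov chain. Consider one of its recurrent classes.

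Suppose the class contains a reset. After a reset, only the matched words $w_1,\dots,w_l$ carry information about the new sign. Given all observations and the paying status of the frame, the odds of $\xi=+$ are
$$\prod_i\frac{\operatorname{acc}(w_i)}{1-\operatorname{acc}(w_i)}\le1$$
by (4). So each stage has expected reward at most $1/2$.

Suppose the class contains no reset. Then it stays in one phase, and we may assume that this is the ladder phase. There are no alarms, so Claim 5 applies. The leader cannot see $J$, so any stage may open an audit that runs to completion. Hence ticks occur exactly every $F$ stages, and a move with outcome $\Delta$ is followed by the next move after $F+\Delta$ stages.

Call the offset of a move from the ticks, modulo $F$, its *level*. It changes by $\Delta$ from one move to the next, and it is never $0$.

If the class contains a go, then after each go some run leads to another. Changing this run so that every wait leaves the bit busy does not change the observations before that go. So with positive probability $F$ consecutive gos fail, and the level reaches $0$. This is a contradiction. Hence no frame pays, and the gain is $1/2$. ∎

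**Claim 7.** *If the machine accepts and $n=e(m)+m+C$ for a sufficiently large constant $C$, then $\rho\ge17/32$.*

*Proof.* Start at a reset, with all timers just started, and let agents $1,\dots,n-1$ follow the recurrence. Let $w$ be a shortest solution and put $l=B^{|w|+1}$.

The leader repeatedly feeds $w$ and checks, and leaves after $l$ consecutive matches. By (4), the odds of $\xi=+$ are then at least $(1+2/l)^l\ge3$. So each paying stage has conditional expected reward at least $3/4$.

Each attempt at $l$ matches succeeds with probability at least $2^{-l-1}$. Leaving therefore takes expected time $O(2^l\,l\,|w|)$. This is elementary in $m$ and the running time of the machine. For large $C$, it is at most $\operatorname{tow}(\operatorname{tow}(n))\le\operatorname{tow}(d)$.

In the ladder phase, the leader ticks every $F$ stages and makes one move per frame. It starts at level 1 and spaces its moves as the audits require. A successful go takes it up one level, except on level $d$, where it stays. A failure on level 1 leads to a reset, after which it returns to level 1 through the test phase.

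Measure time in units of $F$ stages. The return after a reset takes expected time at most $8\operatorname{tow}(d)$. Applying Claim 4 on levels $1,\dots,d$, the expected time between successes on level $d$ is at most $8$. Each such success is followed by a full paying frame. So, asymptotically, at least $1/8$ of the stages pay in expectation, and the gain is at least
$$\frac12+\frac18\cdot\frac14=\frac{17}{32}.\qquad∎$$

Since $n$ is elementary in $m$, Claims 6 and 7 give an elementary reduction. This completes the proof of Theorem 6. ∎
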